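\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\dgrp}{\delta_{\mathrm{grp}}}
\newcommand{\dpar}{\delta_{\mathrm{par}}}
\allowdisplaybreaks

\begin{document}

\title{Multi-Stage Robust Multidimensional Chinese Remainder Theorem (MD-CRT) with Arbitrary Groups, Optimal Grouping, and Partial Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The robust multidimensional Chinese remainder theorem (MD-CRT) estimates an integer vector from erroneous remainders modulo $L$ nonsingular $D\times D$ integer matrices. Guo and Xia recently enlarged its error bound by processing the moduli in groups over several stages. Their theorem needs a Hermite normal form condition for every intermediate group, and they left the best choice of groups open. This paper first shows that the condition can be dropped with no loss of error bound or dynamic range. Among the resulting unrestricted groupings, we find an optimal one for any prescribed number of stages with polynomially many $D$-dimensional shortest vector computations, and we give a min--max formula for the best bound over all numbers of stages. We then introduce partial stages, which resolve the ambiguity between two moduli only up to a subspace. At most $D(L-1)$ of them are needed. Their error bound is never below that of any grouping, and for suitable sets of four $2\times2$ moduli it is larger by an arbitrarily large factor. For fixed $D$, the Euclidean norm and the standard range, the bound and the reconstruction are computable in polynomial time. Finally, we prove a matching worst-case limit, already for $D=1$. Unless $\mathrm{NP}=\mathrm{RP}$, for no $\epsilon>0$ can a polynomial-time algorithm tolerate $1+\epsilon$ times this bound for all moduli, even on observations that determine the folding integers uniquely.
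\end{abstract}

\begin{IEEEkeywords}
Multidimensional Chinese remainder theorem (MD-CRT), robustness, multi-stage, optimal grouping, successive minima, computational complexity.
\end{IEEEkeywords}

\section{Introduction}\label{s1}

An integer below the least common multiple (lcm) of several moduli is determined by its remainders. This is the Chinese remainder theorem (CRT) \cite{crt}, on which many methods for phase unwrapping and sub-Nyquist frequency estimation are built. Measured remainders are noisy, and the CRT can turn a unit error into a very large one. The robust CRT \cite{xia07,wang10} prevents this by using common factors of the moduli to recover the quotients, or folding integers, exactly. Xiao, Xia and Wang \cite{xiao2014} showed that larger errors can be tolerated if groups of moduli are treated first and the results are combined in later stages.

The multidimensional CRT (MD-CRT) and its robust form \cite{MD1,MD2} deal with integer vectors and $D\times D$ matrix moduli. The work closest to ours is that of Guo and Xia \cite{GX}, who carried the multi-stage method over to this setting. They observed that the range handled by one group need not be a fundamental parallelepiped (FPD), in which case its output is not a vector remainder for the next stage. Their multi-stage theorem \cite[Theorems 2 and 3]{GX} therefore assumes that a certain Hermite normal form (HNF) is diagonal for every intermediate group. They also posed the problem of finding the grouping with the largest error bound. For $D=1$, the grouping procedure in \cite{xiao2014} covers two stages in special cases.

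Another line of work looks at all $L$ moduli jointly. For $D=1$, exact conditions for robustness are given in \cite{xhs18} for equal error bounds and in \cite{GX2} for unequal ones. The condition in \cite{GX2} is a minimum over pairs of folding vectors, and its decoder searches the range. The estimator in \cite{akhlaq} solves a closest vector problem whose dimension grows with $L$. The attraction of the multi-stage method is that it solves lattice problems of dimension $D$ only, however large $L$ is. How large an error can be tolerated at this cost?

In this paper, we first remove the HNF condition. A stage need not pass on a vector remainder: it can pass on differences of folding vectors, which do not depend on any FPD. Every grouping then becomes usable, and only the most accurate remainder of each member of a group enters the error condition.

We next solve the grouping problem for these unrestricted groupings. An optimal $S$-stage grouping is found with $O(S^2L^4)$ shortest vector computations. When $S$ is free, a greedy rule is optimal, and its bound is a min--max over partitions of the moduli. As many as $L-1$ stages may be necessary.

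Our main theorem goes beyond all groupings. A single short vector in the lattice of a greatest common left divisor stops a group from being processed. When $D\ge2$, the same pair of moduli may still give reliable information in the other directions. We collect this information in \emph{partial stages}. The resulting procedure works whenever the theorem of \cite{GX} does, with the same dynamic range. It also tolerates arbitrarily large errors for some moduli for which no grouping guarantees any nonzero error.

Finally, we show that no polynomial-time algorithm improves our bound by a factor $1+\epsilon$ for all moduli, unless $\mathrm{NP}=\mathrm{RP}$, even if it only has to handle observations with a unique answer. This is a worst-case statement. For particular moduli our bound can be smaller than the exact error tolerance.

Several of our tools have predecessors. Collecting around each modulus those that share a large divisor with it follows the two-stage procedure of \cite{xiao2014}. Our greedy rule is Kruskal's \cite{kruskal}, with weights recomputed after each merge. Fixing integer ambiguities a few at a time is the idea behind Babai's algorithm \cite{babai} and partial ambiguity resolution in satellite navigation \cite{teunissen}.

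Section~\ref{s2} fixes the notation. Section~\ref{s3} treats arbitrary groups, and Section~\ref{s4} optimizes them. Section~\ref{s5} develops partial stages, Section~\ref{s6} proves the computational limit, and Section~\ref{s7} concludes.

\section{Preliminaries}\label{s2}

The moduli $\mathbf M_1,\ldots,\mathbf M_L$, $L\ge2$, are nonsingular $D\times D$ integer matrices, and $[L]=\{1,\ldots,L\}$. The norm $\|\cdot\|$ is arbitrary, except in the examples and in statements about running time, where it is Euclidean. Running time is measured in the bit length of the input. See \cite{MD1,MD2} for background on integer matrices.

\begin{enumerate}[leftmargin=1.3em]
\item \textbf{Lattices:} A lattice is a subgroup of some $\mathbb Z^n$, of any rank. For a lattice $\Gamma\subseteq\mathbb Z^D$, $\lambda(\Gamma)$ is the least norm of a nonzero vector. The last successive minimum $\mu(\Gamma)$ is the least $\rho\ge0$ such that the vectors of $\Gamma$ of norm at most $\rho$ have the same real span as $\Gamma$. In particular, $\mu(\{\mathbf 0\})=0$. SVP and CVP stand for the shortest and closest vector problems.

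\item \textbf{Multiples and divisors:} Put $\Lambda_i=\mathbf M_i\mathbb Z^D$ and $\Lambda_A=\bigcap_{i\in A}\Lambda_i$ for nonempty $A\subseteq[L]$. A basis of $\Lambda_A$ is a least common right multiple (lcrm) of the moduli in $A$. We write $\mathbf R$ for a basis of $\Lambda_{[L]}$. A basis of $\Lambda_A+\Lambda_B$ is a greatest common left divisor (gcld) of two lcrms. Let
\[
\lambda(A,B)=\lambda(\Lambda_A+\Lambda_B).
\]
Larger index sets give smaller lattices, so
\begin{equation}\label{mono}
\lambda(A,B)\le\lambda(A',B')\quad\text{if }A\subseteq A',\ B\subseteq B'.
\end{equation}

\item \textbf{Remainders and folding vectors:} The FPD of $\mathbf M$ is $\mathcal N(\mathbf M)=\mathbb Z^D\cap\mathbf M[0,1)^D$. The unknown $\mathbf f\in\mathbb Z^D$ has unique decompositions
\[
\mathbf f=\mathbf v_i+\mathbf r_i,\qquad \mathbf v_i\in\Lambda_i,\quad \mathbf r_i\in\mathcal N(\mathbf M_i).
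\]
We call the $\mathbf v_i$ folding vectors. We observe integer vectors $\tilde{\mathbf r}_i$ with $\|\tilde{\mathbf r}_i-\mathbf r_i\|\le\tau_i$. Hence
\begin{equation}\label{diff}
\|(\tilde{\mathbf r}_j-\tilde{\mathbf r}_i)-(\mathbf v_i-\mathbf v_j)\|\le\tau_i+\tau_j.
\end{equation}

\item \textbf{Robust reconstruction:} This means determining all the $\mathbf v_i$. For nonnegative weights $c_i$ with sum one, the estimate $\tilde{\mathbf f}=\sum_ic_i(\mathbf v_i+\tilde{\mathbf r}_i)$ then satisfies $\|\tilde{\mathbf f}-\mathbf f\|\le\sum_ic_i\tau_i$. In particular, the error can be made at most $\min_i\tau_i$.

\item \textbf{Full range:} This is a set $\mathcal N(\mathbf M_l)+\mathcal T$, where $l\in[L]$ and $\mathcal T\subseteq\Lambda_l$ contains exactly one vector from each coset of $\Lambda_{[L]}$ in $\Lambda_l$. It has $|\det\mathbf R|$ elements, which is the dynamic range of the error-free MD-CRT. The choice $\mathcal T=\Lambda_l\cap\mathcal N(\mathbf R)$ gives the range used in \cite{MD2}, which we call the \emph{standard range}.

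\item \textbf{Algorithms:} For a system of linear equations over $\mathbb Z$, a solution and a basis of the homogeneous solutions can be computed in polynomial time \cite{KB}. For fixed $D$ and the Euclidean norm, the same holds for shortest vectors, closest vectors, and independent vectors attaining the successive minima \cite{kannan,blomer}.
\end{enumerate}

\section{Multi-Stage Robust MD-CRT with Arbitrary Groups}\label{s3}

This section recalls the theorem of Guo and Xia, shows how much its HNF condition can cost, and then removes the condition.

\subsection{Groupings and the HNF Condition}

An \emph{$S$-stage grouping} $\mathcal G$ consists of nodes in stages $0,\ldots,S$. The nodes of stage $0$ are the indices $1,\ldots,L$. A node of stage $s\ge1$, called a group, is a nonempty set of nodes of stage $s-1$, one of which is marked as its reference. Groups may overlap. Every node of a stage $s<S$ is a member of some group, and stage $S$ has exactly one group.

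The support of node $i$ is $I(i)=\{i\}$. The support $I(G)$ of a group is the union of the supports of its members, so the last group has support $[L]$. If $G$ has reference $C_0$, put
\[
\delta(G)=\min_{C\in G\setminus\{C_0\}}\frac{\lambda(I(C_0),I(C))}{4},
\]
where an empty minimum is $+\infty$. The bound of the grouping is $\delta(\mathcal G)=\min_G\delta(G)$.

In \cite{GX}, every node also carries a matrix, and node $i$ carries $\mathbf M_i$. Suppose the reference of $G$ carries $\mathbf M$, and let $\mathbf R_G$ be a basis of $\Lambda_{I(G)}$. The \emph{HNF condition} for $G$ is that the HNF of $\mathbf M^{-1}\mathbf R_G$ is a diagonal matrix $\mathbf D$. In that case $G$ carries $\mathbf M\mathbf D$.

\begin{prop}[Theorems 2 and 3 in \cite{GX}]\label{prop:GX}
Suppose all groups of stages $1,\ldots,S-1$ satisfy the HNF condition. Let the reference of the last group, chosen to maximize its bound, carry $\mathbf R'$. If
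\begin{equation}\label{GXrange}
\mathbf f\in\mathcal N(\mathbf R')+\mathbf R'\mathcal N(\mathbf R'^{-1}\mathbf R)
\end{equation}
and $\tau_i<\delta(G)$ whenever $i\in I(G)$, then $\mathbf f$ can be robustly reconstructed.
\end{prop}

The set in \eqref{GXrange} is a full range. Indeed, following the references gives $\mathbf R'=\mathbf M_l\mathbf D$ for some $l$ and some positive diagonal $\mathbf D$. Then $\mathcal N(\mathbf R')=\mathcal N(\mathbf M_l)+\mathbf M_l\mathcal N(\mathbf D)$, and we may take $\mathcal T=\mathbf M_l\mathcal N(\mathbf D)+\mathbf R'\mathcal N(\mathbf R'^{-1}\mathbf R)$.

\subsection{Motivating Example}

\begin{example}\label{ex:gauss}
For a Gaussian integer $z=a+b\sqrt{-1}$, let
\[
[z]=\begin{pmatrix}a&-b\\ b&a\end{pmatrix}.
\]
Its lattice is the ideal generated by $z$, with minimum distance $|z|$. Take $\alpha_1,\alpha_2,\alpha_3,\gamma_1,\ldots,\gamma_4$ whose squared absolute values are distinct primes, and let
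\begin{align*}
\mathbf M_1&=[\gamma_1\alpha_1], & \mathbf M_2&=[\gamma_2\alpha_1\alpha_2],\\
\mathbf M_3&=[\gamma_3\alpha_2\alpha_3], & \mathbf M_4&=[\gamma_4\alpha_3].
\end{align*}
For a group of two or more of these moduli, $\mathbf M^{-1}\mathbf R_G$ generates an ideal whose index is squarefree and larger than one. An ideal of the form $d_1\mathbb Z\times d_2\mathbb Z$ is invariant under a quarter turn, so $d_1=d_2$ and its index is a square. The HNF condition thus fails for every such group.

Proposition~\ref{prop:GX} therefore reduces to the single-stage bound. This is $1/4$, since $\mathbf M_1,\mathbf M_3$ are co-prime and so are $\mathbf M_2,\mathbf M_4$. In contrast, the two-stage grouping with first-stage groups $\{1,2\}$ and $\{3,4\}$ has $\delta(\mathcal G)=\min_k|\alpha_k|/4$, which can be arbitrarily large.
\end{example}

\subsection{Reconstruction Without the HNF Condition}

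Call a set $A\subseteq[L]$ \emph{resolved} once $\mathbf v_i-\mathbf v_j$ is known for all $i,j\in A$.

\begin{lemma}\label{lm:resolved}
If $A$ is resolved, the coset $\mathbf v_i+\Lambda_A$ can be computed for each $i\in A$. If $[L]$ is resolved and $\mathbf f$ lies in a given full range, all the $\mathbf v_i$ can be computed.
\end{lemma}

\begin{proof}
Solve the linear system $\mathbf u_i-\mathbf u_j=\mathbf v_i-\mathbf v_j$, $i,j\in A$, for vectors $\mathbf u_i\in\Lambda_i$. It has a solution, namely the true one. For any solution, $\mathbf u_i-\mathbf v_i$ lies in $\Lambda_i$ and does not depend on $i$. It therefore lies in $\Lambda_A$.

If $\mathbf f\in\mathcal N(\mathbf M_l)+\mathcal T$, then $\mathbf v_l\in\mathcal T$. So $\mathbf v_l$ is determined by its coset modulo $\Lambda_{[L]}$, and the differences give the other $\mathbf v_i$.
\end{proof}

Write $\tau(C)=\min_{i\in I(C)}\tau_i$ for a node $C$.

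\begin{thm}\label{th:any}
Let $\mathcal G$ be any grouping and let $\mathbf f$ lie in a given full range. Suppose that in every group, with reference $C_0$, each other member $C$ satisfies
\begin{equation}\label{groupcond}
2\big(\tau(C_0)+\tau(C)\big)<\lambda(I(C_0),I(C)).
\end{equation}
Then $\mathbf f$ can be robustly reconstructed, using one $D$-dimensional CVP for each such pair $(C_0,C)$. In particular, this holds if $\tau_i<\delta(G)$ whenever $i\in I(G)$.
\end{thm}

\begin{proof}
We show by induction on the stage that the support of each node can be resolved. There is nothing to do at stage $0$.

Let $G$ be a group whose members have resolved supports, and let $C\ne C_0$ be a member. Choose $i\in I(C_0)$ and $j\in I(C)$ attaining $\tau(C_0)$ and $\tau(C)$. By Lemma~\ref{lm:resolved}, we know the coset
\[
\mathbf v_i-\mathbf v_j+\Lambda_{I(C_0)}+\Lambda_{I(C)}.
\]
Let $\mathbf z$ be a point of this coset closest to $\tilde{\mathbf r}_j-\tilde{\mathbf r}_i$. By \eqref{diff} and the triangle inequality, $\|\mathbf z-(\mathbf v_i-\mathbf v_j)\|\le2(\tau_i+\tau_j)$. Now \eqref{groupcond} forces $\mathbf z=\mathbf v_i-\mathbf v_j$. This resolves $I(C_0)\cup I(C)$, and doing so for all $C$ resolves $I(G)$.

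The last group has support $[L]$, so Lemma~\ref{lm:resolved} finishes the proof.
\end{proof}

Theorem~\ref{th:any} gains something even when the HNF condition holds. In \cite[Example 4]{GX}, the bound $4$ is imposed on all nine remainders of the first three groups. By \eqref{groupcond}, it is needed for only one remainder in each of these groups. The other six need only obey their first-stage bounds, which are at least $\sqrt{773}/4\approx6.95$.

\section{Optimal Grouping of Matrix Moduli}\label{s4}

Let $\delta_S$ be the largest value of $\delta(\mathcal G)$ over all $S$-stage groupings. Appending a group with one member shows that $\delta_S\le\delta_{S+1}$. We first decide whether $4\delta_S$ exceeds a given threshold, and then optimize the threshold.

\subsection{A Threshold Test}

Fix $\theta\ge0$. Put $B_i^0=\{i\}$, and for $s=1,\ldots,S$ define
\begin{align*}
E^s&=\{(i,j): i\ne j,\ \lambda(B_i^{s-1},B_j^{s-1})>\theta\},\\
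B_i^s&=B_i^{s-1}\cup\bigcup_{j:\,(i,j)\in E^s}B_j^{s-1}.
\end{align*}
The test \emph{succeeds} if $B_i^S=[L]$ for some $i$.

\begin{lemma}\label{lm:test}
The test succeeds if and only if $4\delta_S>\theta$. When it succeeds, it yields an $S$-stage grouping with $4\delta(\mathcal G)\ge\theta^+$, where
\[
\theta^+=\min_{1\le s\le S}\ \min_{(i,j)\in E^s}\lambda(B_i^{s-1},B_j^{s-1})>\theta.
\]
\end{lemma}

\begin{proof}
Suppose $B_l^S=[L]$. Let $G_i^0=i$. Let $G_i^s$ be the group with reference $G_i^{s-1}$ and further members $G_j^{s-1}$ for $(i,j)\in E^s$. Its support is $B_i^s$. Keep only $G_l^S$, its members, their members, and so on. Every index is kept, so this is a grouping, and it has $4\delta(\mathcal G)\ge\theta^+$.

Conversely, suppose $4\delta(\mathcal G)>\theta$. Define the root of a node as the index reached by following references. We claim that a node of stage $s$ with root $i$ has support in $B_i^s$. This is true for $s=0$.

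Let $G$ be a group of stage $s$ with root $i$ and reference $C_0$, and let $C$ be a member with root $j$. By induction, $I(C_0)\subseteq B_i^{s-1}$ and $I(C)\subseteq B_j^{s-1}$. If $j=i$, then $I(C)\subseteq B_i^s$. Otherwise \eqref{mono} gives
\[
\lambda(B_i^{s-1},B_j^{s-1})\ge\lambda(I(C_0),I(C))>\theta,
\]
so $(i,j)\in E^s$ and again $I(C)\subseteq B_i^s$. This proves the claim. Applied to the last group, it shows that the test succeeds.
\end{proof}

\subsection{The Optimal Bound}

Let $\mathcal P$ run over the partitions of $[L]$ into at least two blocks, and define
\begin{equation}\label{dgrp}
\dgrp=\frac14\min_{\mathcal P}\ \max_{\substack{A,B\in\mathcal P\\ A\ne B}}\lambda(A,B).
\end{equation}
The \emph{greedy grouping} starts from the partition into singletons. At each stage it merges two blocks $A,B$ with the largest $\lambda(A,B)$ and passes the others on unchanged.

\begin{thm}\label{th:opt}
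For any nonsingular integer matrix moduli, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For each $S$, a grouping attaining $\delta_S$ can be found with $O(S^2L^4)$ SVPs of dimension $D$.
\item We have $\delta_S\le\dgrp$ for all $S$, with equality for $S\ge L-1$. The greedy grouping attains $\dgrp$ and is found with $(L-1)^2$ SVPs.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Start with $\theta=0$, for which the test succeeds. After each success, store the grouping and replace $\theta$ by $\theta^+$. At the first failure, Lemma~\ref{lm:test} shows that the stored grouping satisfies $4\delta(\mathcal G)\ge\theta\ge4\delta_S$, so it is optimal.

By \eqref{mono} and induction on $s$, raising $\theta$ can only shrink the sets $B_i^s$ and $E^s$. Hence a pair attaining $\theta^+$ leaves its set $E^s$ in the next test. Since $\sum_s|E^s|<SL^2$, there are at most $SL^2$ tests. Each uses at most $SL^2$ SVPs.

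(ii) Let $\mathcal P$ attain the minimum in \eqref{dgrp}, and run the test with $\theta=4\dgrp$. Suppose each $B_i^{s-1}$ lies in the block containing $i$. By \eqref{mono}, no pair in $E^s$ joins different blocks, so each $B_i^s$ also lies in the block containing $i$. The test thus fails for every $S$, and $\delta_S\le\dgrp$.

Each of the $L-1$ greedy merges takes the largest $\lambda(A,B)$ in the current partition, which is at least $4\dgrp$. So the greedy grouping attains $\dgrp$. It needs $\binom L2$ initial values of $\lambda$ and $\binom{L-1}2$ values involving new blocks, or $(L-1)^2$ in total.
\end{proof}

The next example shows that giving up even one of the $L-1$ stages can cost an arbitrarily large factor.

\begin{example}\label{ex:depth}
Let $D=1$, fix $L\ge3$, and let $X\to\infty$. By the prime number theorem, we can choose distinct primes $p_{jk}=(1+o(1))X^{1/(k-1)}$ for $1\le j<k\le L$. Let modulus $i$ be the product of the primes having $i$ as a subscript. Adding the moduli in the order $1,2,\ldots,L$ shows that $4\delta_{L-1}\ge(1-o(1))X$.

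Now run the test with $\theta=2X^{1-1/(L-1)}$ and $X$ large. We claim that no index $k\ge s+2$ occurs in $E^s$. Assuming this for the earlier stages, $B_j^{s-1}\subseteq[s]$ for $j\le s$, and $B_j^{s-1}=\{j\}$ for $j>s$. If $j<k$, then $\lambda(B_j^{s-1},\{k\})$ is a product of at most $k-2$ primes $p_{ik}$, so it is at most $\theta$. If $j>k$, it equals $p_{kj}\le\theta$. This proves the claim.

Index $L$ therefore stays isolated for $L-2$ stages. Hence $4\delta_{L-2}\le\theta$, and $\delta_{L-1}/\delta_{L-2}\to\infty$.
\end{example}

\section{Robust MD-CRT with Partial Stages}\label{s5}

By Theorem~\ref{th:opt}, no grouping has a bound above $\dgrp$. We now pass this limit by allowing a stage to determine a difference $\mathbf v_i-\mathbf v_j$ only up to a subspace.

\subsection{A Partial-Stage Reconstruction Framework}

The tuple $\mathbf v=(\mathbf v_1,\ldots,\mathbf v_L)$ lies in $\mathcal K=\Lambda_1\times\cdots\times\Lambda_L$. For $\mathbf u\in\mathcal K$, put $\pi_{ij}(\mathbf u)=\mathbf u_i-\mathbf u_j$. Call a sublattice $\mathcal B\subseteq\mathcal K$ \emph{constant} if $\pi_{ij}(\mathcal B)=\{\mathbf 0\}$ for all $i,j$.

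The procedure maintains a coset $\mathbf u^{(s)}+\mathcal A_s$ of candidates for $\mathbf v$. It starts with $\mathbf u^{(0)}=\mathbf 0$ and $\mathcal A_0=\mathcal K$. Stage $s\ge1$ runs as follows.

\begin{description}[leftmargin=1.3cm]
\item[Step 1:] Choose any pair $i<j$ for which $\Gamma_s=\pi_{ij}(\mathcal A_{s-1})$ satisfies $\mu(\Gamma_s)>2(\tau_i+\tau_j)$. If there is none, stop.

\item[Step 2:] Let $W_s$ be the real span of the vectors of $\Gamma_s$ of norm at most $2(\tau_i+\tau_j)$. Set
\[
\mathcal A_s=\{\mathbf u\in\mathcal A_{s-1}:\pi_{ij}(\mathbf u)\in W_s\}.
\]

\item[Step 3:] Find a point $\mathbf z_s$ of $\pi_{ij}(\mathbf u^{(s-1)})+\Gamma_s$ closest to $\tilde{\mathbf r}_j-\tilde{\mathbf r}_i$.

\item[Step 4:] Choose $\mathbf u^{(s)}\in\mathbf u^{(s-1)}+\mathcal A_{s-1}$ such that $\pi_{ij}(\mathbf u^{(s)})-\mathbf z_s\in W_s$.
\end{description}

Step 4 is possible because $\mathbf z_s$ lies in the image of that coset. Steps 1 and 2 do not involve the observations and can be done in advance. The procedure is governed by the following condition.

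\begin{description}[leftmargin=0.8cm]
\item[(C)] For every nonconstant sublattice $\mathcal B\subseteq\mathcal K$, there are $i<j$ with $\mu(\pi_{ij}(\mathcal B))>2(\tau_i+\tau_j)$.
\end{description}

When all $\tau_i$ equal $\tau$, condition (C) says that $\tau<\dpar$, where
\begin{equation}\label{dpar}
\dpar=\frac14\min_{\mathcal B\text{ nonconstant}}\ \max_{i<j}\mu(\pi_{ij}(\mathcal B)).
\end{equation}
The minimum exists because each value of $\mu$ is the norm of an integer vector. Although (C) concerns infinitely many sublattices, Steps 1 and 2 decide it.

\begin{lemma}\label{lm:stop}
However the pairs are chosen, the procedure stops after at most $D(L-1)$ stages. Its last lattice is constant if and only if (C) holds.
\end{lemma}

\begin{proof}
By Step 1, $W_s$ is a proper subspace of the span of $\Gamma_s$. Hence $\mathcal A_s$ has smaller rank than $\mathcal A_{s-1}$. The rank starts at $DL$. It never falls below $D$, because every $\mathcal A_s$ contains the tuples $(\mathbf t,\ldots,\mathbf t)$ with $\mathbf t\in\Lambda_{[L]}$. This bounds the number of stages.

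If the last lattice is nonconstant, it violates (C) by the stopping rule. Conversely, let $\mathcal B$ violate (C), and suppose $\mathcal B\subseteq\mathcal A_{s-1}$. For the pair chosen at stage $s$, the lattice $\pi_{ij}(\mathcal B)\subseteq\Gamma_s$ is spanned by its vectors of norm at most $2(\tau_i+\tau_j)$. It thus lies in $W_s$, and $\mathcal B\subseteq\mathcal A_s$. By induction the last lattice contains $\mathcal B$ and is nonconstant.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{th:main}
Let $\mathbf M_1,\ldots,\mathbf M_L$ be arbitrary nonsingular integer matrices, and let $\mathbf f$ lie in a given full range.
\begin{enumerate}[label=(\roman*)]
\item If (C) holds, in particular if all $\tau_i<\dpar$, then $\mathbf f$ can be robustly reconstructed with at most $D(L-1)$ CVPs of dimension at most $D$.
\item If some grouping satisfies \eqref{groupcond}, then (C) holds. Thus the hypotheses of Proposition~\ref{prop:GX} imply (C), and $\dpar\ge\dgrp$. For $D=1$, $\dpar=\dgrp$.
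\item For fixed $D$, the Euclidean norm and rational $\tau_i$, one can test (C), compute $\dpar$, and carry out the reconstruction on a standard range in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We show by induction that $\mathbf v\in\mathbf u^{(s)}+\mathcal A_s$. This holds for $s=0$. If it holds for $s-1$, then $\pi_{ij}(\mathbf v)$ lies in the coset searched in Step 3. By \eqref{diff},
\begin{equation}\label{znear}
\|\mathbf z_s-(\tilde{\mathbf r}_j-\tilde{\mathbf r}_i)\|\le\tau_i+\tau_j.
\end{equation}
So $\pi_{ij}(\mathbf v)-\mathbf z_s$ is a vector of $\Gamma_s$ of norm at most $2(\tau_i+\tau_j)$, and it belongs to $W_s$. By Step 4, $\mathbf v-\mathbf u^{(s)}$ lies in $\mathcal A_{s-1}$ and is mapped into $W_s$ by $\pi_{ij}$. Hence it lies in $\mathcal A_s$.

By Lemma~\ref{lm:stop}, the last lattice is constant. The last $\mathbf u^{(s)}$ therefore has the same differences as $\mathbf v$, and Lemma~\ref{lm:resolved} gives $\mathbf v$.

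(ii) Let $\mathcal B\subseteq\mathcal K$ be a sublattice with $\mu(\pi_{ij}(\mathcal B))\le2(\tau_i+\tau_j)$ for all $i,j$. We show by induction on the stage that the components of each $\mathbf u\in\mathcal B$ agree on the support of each node.

Suppose this holds for the members of a group. Take $C_0,C,i,j$ as in the proof of Theorem~\ref{th:any}. Then $\mathbf u_i\in\Lambda_{I(C_0)}$ and $\mathbf u_j\in\Lambda_{I(C)}$, so
\[
\pi_{ij}(\mathcal B)\subseteq\Lambda_{I(C_0)}+\Lambda_{I(C)}.
\]
By \eqref{groupcond}, the right side has no nonzero vector of norm at most $2(\tau_i+\tau_j)$. The left side is spanned by vectors of at most this norm, so it is zero. This completes the induction. The last group shows that $\mathcal B$ is constant, which proves (C). Applying this to the greedy grouping and any common bound $\tau<\dgrp$ gives $\dpar\ge\dgrp$.

Now let $D=1$. Given $\mathcal P$, let $\mathcal B$ consist of the tuples of $\mathcal K$ that are constant on each block. Then $\pi_{ij}(\mathcal B)$ is zero within a block, and equals $\Lambda_A+\Lambda_B$ when $i,j$ lie in different blocks $A,B$. Since $\mu=\lambda$ in rank one, $\dpar\le\dgrp$.

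(iii) It suffices to show that the numbers do not grow from stage to stage. Let $\pi_t$ be the map $\pi_{ij}$ used at stage $t$. By induction,
\begin{align*}
\mathcal A_s&=\{\mathbf u\in\mathcal K:\pi_t(\mathbf u)\in W_t,\ t\le s\},\\
\mathbf u^{(s)}+\mathcal A_s&=\{\mathbf u\in\mathcal K:\pi_t(\mathbf u)\in\mathbf z_t+W_t,\ t\le s\}.
\end{align*}
Among independent vectors attaining the successive minima of $\Gamma_t$, those of norm at most $2(\tau_i+\tau_j)$ form a basis of $W_t$. These are integer vectors of polynomial bit length. So is $\mathbf z_t$, by \eqref{znear}. Both displayed sets are therefore solution sets of integer linear systems of polynomial size, and we recompute them from these systems at each stage. The algorithms listed in Section~\ref{s2} then perform each step in polynomial time. On a standard range, the last step of Lemma~\ref{lm:resolved} is one reduction modulo $\mathbf R$.

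Condition (C) is tested by Lemma~\ref{lm:stop}. Finally, $(4\dpar)^2$ is a positive integer. It is at most $\|\mathbf w\|^2$ for any column $\mathbf w$ of $\mathbf M_1$, as we see by letting $(\mathbf w,\mathbf 0,\ldots,\mathbf 0)$ generate $\mathcal B$. For equal bounds, the test only compares squared norms with $(4\tau)^2$, so binary search finds this integer.
\end{proof}

\subsection{Robustness Advantage of Partial Stages}

For $D=2$, the ratio $\dpar/\dgrp$ is already unbounded.

\begin{example}\label{ex:partial}
Let $L=4$. Assign distinct primes $p_{ij}\ge p$ to the six unordered pairs of indices, together with the directions
\begin{gather*}
\mathbf e_{12}=\mathbf e_{34}=[1,0]^\top,\qquad \mathbf e_{13}=\mathbf e_{24}=[0,1]^\top,\\
\mathbf e_{14}=\mathbf e_{23}=[1,1]^\top.
\end{gather*}
Put $H_{ij}=\mathbb Z\mathbf e_{ij}+p_{ij}\mathbb Z^2$, and let $\mathbf M_i$ be any basis of $\bigcap_{j\ne i}H_{ij}$.

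If $k,l$ are the two indices other than $i,j$, then $p_{ik}p_{il}\mathbf e_{ij}\in\Lambda_i$ and $p_{jk}p_{jl}\mathbf e_{ij}\in\Lambda_j$. The two coefficients are co-prime, so $\mathbf e_{ij}\in\Lambda_i+\Lambda_j$. The partition into singletons gives
\[
\dgrp\le\sqrt2/4<1.
\]
Thus no grouping, with any number of stages, has a bound that admits a nonzero integer error.

On the other hand, $\Lambda_i+\Lambda_j\subseteq H_{ij}$. If $\mathbf x\in H_{ij}$ is not parallel to $\mathbf e_{ij}$, then $\det(\mathbf e_{ij},\mathbf x)$ is a nonzero multiple of $p_{ij}$, so $\|\mathbf x\|\ge p/\sqrt2$. Suppose that $\mu(\pi_{ij}(\mathcal B))<p/\sqrt2$ for all pairs, and let $\mathbf u\in\mathcal B$. Then each $\mathbf u_i-\mathbf u_j$ is parallel to $\mathbf e_{ij}$. The pairs $12,13,24,34$ give
\begin{gather*}
\mathbf u_2-\mathbf u_1=[a,0]^\top,\qquad \mathbf u_3-\mathbf u_1=[0,b]^\top,\\
\mathbf u_4-\mathbf u_1=[a,b]^\top.
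\end{gather*}
Pair $14$ gives $a=b$, and pair $23$ gives $a=-b$. So $\mathcal B$ is constant, and
\[
\dpar\ge\frac{p}{4\sqrt2}.
\]
Errors below this bound are handled by at most six CVPs in the plane.
\end{example}

\section{A Computational Limit on the Error Bound}\label{s6}

We now ask whether another efficient method could multiply our bound by a constant for all moduli. It suffices to consider $D=1$, where $\dpar=\dgrp$. The moduli are positive integers $m_j$, and the range consists of the nonnegative integers below their lcm. An integer in this range is \emph{consistent} if its remainders satisfy $|\tilde r_j-r_j|\le\tau$ for all $j$.

For $\tau<\dgrp$, we can decide in polynomial time whether a consistent integer exists: run the procedure of Theorem~\ref{th:main}, reject if \eqref{znear} fails, and check whether the conditions $0\le f-v_j<m_j$ and $|f-v_j-\tilde r_j|\le\tau$ have a common solution in the range. We show that this changes just above $\dgrp$.

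\subsection{Construction of the Moduli}

Fix a rational $\epsilon\in(0,1)$. Let $a_1,\ldots,a_n$, $n\ge2$, be positive integers with sum $\sigma$. In this section $i$ runs over $1,\ldots,n$. Put
\begin{align*}
V&=2\,n!\,a_1\cdots a_n, & Q&=40\sigma nV\lceil1/\epsilon\rceil,\\
p_i&=Q+iV+1, & P&=p_1\cdots p_n.
\end{align*}
Since $p_i\equiv1\pmod V$, each $p_i$ is co-prime to $2a_i$. A prime dividing two of the $p_i$ would divide their difference, and hence $V$, so the $p_i$ are pairwise co-prime. The CRT gives $\beta\in[1,P)$, co-prime to $P$, with
\[
\beta a_iP/p_i\equiv2\pmod{p_i}\quad\text{for all }i.
\]
Consider the following linear forms in a variable $N$:
\begin{align*}
p_0&=60QN+\beta, & k_i&=3(P+i)N+1,\\
k_i'&=2(P+i)N-1, & g_i&=12(P+i)N-1.
\end{align*}
Note that $g_i=2k_i+3k_i'$. No two of the forms are proportional, because $60Q<3P$ and $n<P$. Let $N$ be $P$ times the product of the nonzero numbers $|cd'-c'd|$ over all pairs of distinct forms $cN+d$ and $c'N+d'$.

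A prime dividing the values of two forms divides $cd'-c'd$, and hence $N$. This is impossible, since one of the two constant terms is $\pm1$. The values are also co-prime to $P$, since $P\mid N$. Therefore all the numbers $p_0,p_i,k_i,k_i',g_i$ are pairwise co-prime.

The $2n+2$ moduli, indexed by $0,1,\ldots,2n$ and $*$, are
\begin{align*}
m_0&=p_0\prod_ik_ik_i', & m_i&=k_ig_ip_i,\\
m_{n+i}&=k_i'g_i, & m_*&=p_0P.
\end{align*}
The pairs $(0,i)$, $(0,n+i)$, $(i,n+i)$, $(0,*)$ and $(i,*)$ have greatest common divisors $k_i$, $k_i'$, $g_i$, $p_0$ and $p_i$, respectively. All other pairs are co-prime.

Put $T=3PN$ and $\tau=k_n$. All these numbers are computable in polynomial time. Since $P\ge(n+1)/\epsilon$,
\begin{equation}\label{sizes}
\begin{gathered}
T<k_i\le\tau\le(1+\epsilon)T<2T,\\
g_i>4T,\qquad k_ik_i'>12T,\qquad m_*=20QT+\beta P.
\end{gathered}
\end{equation}
In particular, every modulus exceeds $8T>4\tau$.

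Define a three-stage grouping $\mathcal G$ as follows. Stage 1 forms the pairs $\{i,n+i\}$. Stage 2 joins all these pairs to the reference $\{0\}$. Stage 3 adds $\{*\}$. Nodes not mentioned at a stage are passed on alone. The values of $\lambda$ that occur are $g_i$, $k_ik_i'$ and $m_*$, all above $4T$. Hence
\begin{equation}\label{close}
\tau<(1+\epsilon)\delta(\mathcal G)\le(1+\epsilon)\dgrp.
\end{equation}

Finally, put $w_i=a_im_*/p_i$. By the choice of $\beta$,
\begin{equation}\label{wcong}
w_i\equiv2k_i\pmod{p_i},\qquad w_i\equiv0\pmod{m_*/p_i}.
\end{equation}
Since $0<\beta P<T$,
\[
\Big|\frac{m_*}{p_i}-20T\Big|=\frac{|\beta P-20T(iV+1)|}{p_i}\le\frac{40TnV}{Q}\le\frac T\sigma.
\]
It follows that, for all $y\in\{-1,0,1\}^n$,
\begin{equation}\label{wapprox}
\Big|\sum_iy_iw_i-20T\sum_ia_iy_i\Big|\le T.
\end{equation}

\begin{lemma}\label{lm:gadget}
Let $d_j$ be integers with $d_0=0$ and $d_j\equiv d_l\pmod{\gcd(m_j,m_l)}$ for all $j,l$. Let $c\in[0,\sigma]$ be an integer. Suppose that $|d_i|$, $|d_i-d_{n+i}|$ and $|d_*-20Tc|$ are all at most $4\tau$. Then there is $y\in\{-1,0,1\}^n$ with $\sum_ia_iy_i=c$ and
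\begin{equation}\label{dform}
d_i=2k_iy_i,\quad d_{n+i}=-3k_i'y_i,\quad d_*=\sum_iy_iw_i.
\end{equation}
\end{lemma}

\begin{proof}
Write $d_i-d_{n+i}=y_ig_i$. Since $4\tau<2g_i$, we have $|y_i|\le1$. The number
\[
d_i-2k_iy_i=d_{n+i}+3k_i'y_i
\]
is divisible by both $k_i$ and $k_i'$. Its absolute value is at most $6\tau<k_ik_i'$, so it is zero.

Next, $d_*\equiv0\pmod{p_0}$ and $d_*\equiv2k_iy_i\pmod{p_i}$. By \eqref{wcong}, $m_*$ divides $d_*-\sum_iy_iw_i$. By \eqref{sizes} and \eqref{wapprox}, this difference has absolute value at most $9T+40\sigma T<m_*$, so it is also zero. Using \eqref{wapprox} again gives $20T|c-\sum_ia_iy_i|\le9T$, and hence $\sum_ia_iy_i=c$.
\end{proof}

\subsection{Hardness Above the Multi-Stage Bound}

We use the theorem of Valiant and Vazirani \cite{VV}: if satisfiability can be decided in polynomial time for Boolean formulas with at most one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$.

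\begin{thm}\label{th:hard}
Fix a rational $\epsilon\in(0,1)$ and let $D=1$. Consider inputs consisting of moduli, a three-stage grouping $\mathcal G$, an integer $\tau<(1+\epsilon)\delta(\mathcal G)$, and observations $\tilde r_j\in[0,m_j)$.
\begin{enumerate}[label=(\roman*)]
\item Deciding whether a consistent integer exists is NP-complete.
\item Restrict to inputs for which consistent integers exist and all have the same folding integers. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm always returns an estimate within $\tau$ of a consistent integer.
\item Restrict further to moduli and $\tau$ for which every integer of the range can be robustly reconstructed. A polynomial-time algorithm for this case would solve, in polynomial time, all subset sum instances whose subset sums are distinct.
\end{enumerate}
\end{thm}

\begin{proof}
Consider the subset sum equation $\sum_ia_ix_i=b$, where $x\in\{0,1\}^n$ and $0\le b\le\sigma$. Use the construction above, which is an allowed input by \eqref{close}, with the observations
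\begin{align*}
\tilde r_0&=4T, & \tilde r_i&=4T+k_i,\\
\tilde r_{n+i}&=4T-k_i, & \tilde r_*&=4T+20Tb.
\end{align*}

Suppose $x$ is a solution. Define $d_j$ by \eqref{dform} with $y=x$ and $d_0=0$, and put $r_j=4T+d_j$. Since $0<3k_i'<2k_i<4T$, \eqref{sizes} and \eqref{wapprox} give $r_j\in[0,m_j)$ and $|\tilde r_j-r_j|\le\tau$. By \eqref{wcong} and $g_i=2k_i+3k_i'$, we have $r_j\equiv r_l\pmod{\gcd(m_j,m_l)}$ for all pairs. By the CRT for general integer moduli, the $r_j$ are the remainders of an integer in the range, and it is consistent.

Conversely, let $f$ be consistent, and put $d_j=r_j-r_0=v_0-v_j$. Then $|d_i-k_i|$, $|d_i-d_{n+i}-2k_i|$ and $|d_*-20Tb|$ are at most $2\tau$. So Lemma~\ref{lm:gadget} applies with $c=b$. Moreover, $y_ig_i\ge2k_i-2\tau>-g_i$, so $y\in\{0,1\}^n$ is a solution.

This solution can be read off from any $\tilde f$ with $|\tilde f-f|\le\tau$. Indeed, $m_j>4\tau$, so $v_j$ is the only multiple of $m_j$ within $2\tau$ of $\tilde f-\tilde r_j$, and $y_i=(v_0-v_i)/(2k_i)$.

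We next recall the standard reduction from satisfiability. Write a formula as a circuit of NAND gates in which every input is used. For a gate with inputs $\xi,\xi'$ and output $\zeta$, add a binary variable $\eta$ and the equation
\[
\xi+\xi'+2\zeta+\eta=3.
\]
It forces $\zeta$ to be the NAND of $\xi,\xi'$ and determines $\eta$. Add an equation setting the output of the circuit to $1$. All left sides are at most $5$, so the equations can be combined, as digits in base $6$, into one subset sum equation. Its solutions correspond one-to-one to the satisfying assignments.

(i) The two reductions prove NP-hardness, and a consistent integer is a certificate of polynomial length.

(ii) Suppose the formula has exactly one satisfying assignment. By \eqref{dform}, all consistent integers have the same differences $v_0-v_j$. By Lemma~\ref{lm:resolved}, they have the same folding integers. An algorithm as in (ii) would thus find the assignment. Running it with a time limit and checking its answer would decide all formulas with at most one satisfying assignment, and \cite{VV} gives $\mathrm{NP}=\mathrm{RP}$.

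(iii) Suppose the subset sums of the $a_i$ are distinct. Let $f,f'$ be consistent with the same arbitrary observations, and put $d_j=(r_j-r_j')-(r_0-r_0')$. Since $|r_j-r_j'|\le2\tau$, Lemma~\ref{lm:gadget} applies with $c=0$. Distinctness forces $y=0$, so all $d_j$ vanish. By Lemma~\ref{lm:resolved}, $f$ and $f'$ have the same folding integers. The constructed moduli therefore satisfy the restriction in (iii), and the first reduction applies.
\end{proof}

Part (iii) is a reduction only; we do not claim NP-hardness under its stronger restriction.

\section{Conclusion}\label{s7}

The multi-stage robust MD-CRT needs no HNF condition. With the condition removed, an optimal grouping can be found for every number of stages, and the best bound over all groupings is given by \eqref{dgrp}. Partial stages attain the bound \eqref{dpar} with the same dynamic range and at most $D(L-1)$ closest vector computations. This bound is never smaller, and in two dimensions it can be larger by any factor. For fixed $D$, the Euclidean norm and the standard range, it is attained in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method gains a factor $1+\epsilon$ over it for all moduli and all uniquely decodable observations. Identifying the families of moduli for which efficient methods can do better remains open.

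\end{document}
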